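# A √n LOWER BOUND FOR DETERMINISTIC BLACK-BOX NEWTON-TYPE METHODS FOR COMPLEMENTARITY PROBLEMS AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many linear systems are needed to solve a monotone linear complementarity problem of dimension $n$ with real data. We admit every deterministic method that learns about the problem matrix only by solving nonsingular linear systems built from it, one right-hand side at a time. All other computation is free. This model contains the standard trust-region, semismooth Newton and interior-point methods. Even for linear programs with a perfectly centered starting point, reducing the duality gap by a factor of 5 takes $\Omega(\sqrt n)$ systems in the worst case. For this task, the classical interior-point bound is therefore optimal in the model. For all higher accuracies, and for the reduction of the residual on normalized problems, we determine the complexity up to a factor $O(\log n)$.

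**Key Words:** Complementarity problem, linear programming, trust-region method, interior-point method, oracle complexity, lower bound.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, let $q\in\mathbb R^n$, and put $F(x):=Mx+q$. The *monotone linear complementarity problem* LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

A vector satisfying the two inequalities is *feasible*, and $x^TF(x)$ is its *gap*. If $M$ has the form

$$\begin{pmatrix}0&-A^T\\ A&0\end{pmatrix},\tag{1}$$

then LCP$(M,q)$ is the optimality system of a linear program, and the gap is the duality gap.

Many algorithms rewrite the problem as a system of equations, for example as $\Phi_\lambda(x)=0$, where

$$\Phi_\lambda(x)_i:=\varphi_\lambda(x_i,F_i(x)),\qquad \varphi_\lambda(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,$$

and $\lambda\in(0,4)$, see [10]. They then solve linear systems with matrices $H=D_a+D_bM$, where $D_a$ and $D_b$ are diagonal. The algorithms differ in the use they make of these systems. The methods in [6, 10] search along the Newton direction. Jiang et al. [9] solve a full trust-region subproblem. Kanzow and Zupke [11] save linear algebra by restricting that subproblem to the span of the Newton direction and the gradient, and they suggest that a sufficiently refined trust-region method could outperform line searches.

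This raises a question that does not depend on any particular algorithm. Suppose that we may choose the linear systems freely, keep all their solutions, and make the best possible use of the subspace they span. How many systems do we need?

The classical upper bound comes from interior-point methods [19, 12]. From a centered starting point, they reduce the gap by a constant factor with $O(\sqrt n)$ systems. We prove that no deterministic black-box method does better.

More precisely, consider deterministic methods that know $q$ and access $M$ only through linear systems, as specified in Definition 2.1. Let $T_{\rm gap}(n,\varepsilon)$ be the number of systems needed to multiply the gap by $\varepsilon\le1/5$, starting from the point $x=F(x)=(1,\dots,1)^T$. For large $n$, we show that

$$c\min\Big\{\sqrt n\,\frac{\log(n/\varepsilon)}{\log n},\ n\Big\}\ \le\ T_{\rm gap}(n,\varepsilon)\ \le\ C\min\Big\{\sqrt n\log\frac1\varepsilon,\ n\Big\}.\tag{2}$$

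In particular, $T_{\rm gap}(n,1/5)=\Theta(\sqrt n)$.

Next, let $T_{\rm res}(n,\varepsilon)$ be the number of systems needed to reach a residual of norm $\varepsilon$ when $M$, $q$ and some solution have norm at most 1. For large $n$ and small $\varepsilon$,

$$c\min\Big\{\frac1\varepsilon,\ \sqrt n\,\frac{\log(n/\varepsilon)}{\log n},\ n\Big\}\ \le\ T_{\rm res}(n,\varepsilon)\ \le\ C\min\Big\{\frac1\varepsilon,\ \sqrt n\log\frac n\varepsilon,\ n\Big\}.\tag{3}$$

The upper bounds follow from known algorithms. Our contribution is the two lower bounds. Both hold for linear programs, and the second also holds for strongly monotone problems with modulus $\varepsilon$.

Earlier lower bounds for interior-point methods concern particular search directions or methods that follow a central path. Todd and Ye [20] showed that a family of long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [7] came within logarithmic factors of $\sqrt n$ for methods that follow the central path closely. Allamigeon et al. [1, 2] proved exponential bounds for path-following methods on very badly scaled data. These results leave room for a faster method that uses the same linear algebra in a different way.

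Oracle lower bounds do not depend on the algorithm, but the known ones do not apply here. Nemirovsky [17] and Ouyang and Xu [18] allow only matrix-vector products. The higher-order oracles of [3, 21] return the whole Jacobian, so one call reveals an affine problem completely. We are not aware of a published bound of order $\sqrt n$ for an oracle that solves linear systems.

As in [17], we construct the matrix while the method runs and keep its undiscovered part orthogonal to everything the method has seen. This idea alone cannot work against linear solves, since one solve settles a linear equation. We therefore exploit the inequalities. After each query we move the hidden solution inside the nonnegative orthant, and the Borsuk–Ulam theorem provides a move that the query cannot detect. The reweighting technique of Cohen et al. [4] keeps the side effects small enough for order $\sqrt n$ such moves at one scale.

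Section 2 defines the model and collects the tools. Section 3 constructs the hard problems. The bounds (2) and (3) are proved in Section 4, and Section 5 discusses their scope.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e$ is the vector of all ones. The expressions $|v|$, $v^-:=\max\{0,-v\}$ and $\min\{v,w\}$ are understood componentwise. For an index set $\mathcal B$, we write $\mathbb R^{\mathcal B}$ for the space of vectors that vanish outside $\mathcal B$, and $v_{\mathcal B}$ for the projection of $v$ onto this space. We put $v\wedge w:=vw^T-wv^T$. The letters $c,C,n_0,\varepsilon_0$ denote positive absolute constants, which we do not try to optimize.

## 2 Preliminaries

We begin with the class of methods.

**Definition 2.1** *A* query *consists of matrices $P_0,P_1,P_2,Q_1,Q_2$ and a vector $b$, of arbitrary compatible sizes. Its* answer *is the solution $z$ of the square system*

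$$\mathcal L(M)z=b,\qquad \mathcal L(M):=P_0+P_1MQ_1+P_2M^TQ_2 .$$

*A* Newton-type method *for a class of problems is a deterministic procedure that submits finitely many queries and then returns a point. Each query, and the returned point, may be an arbitrary function of $q$ and the earlier answers. On problems of the class, the method must submit only nonsingular systems.*

Each of the following operations is one query:

- a product $Mv$, through the system $z_1=v$, $z_2-Mz_1=0$, and likewise a product $M^Tv$;
- a Newton system $(D_a+D_bM)z=b$, as used by semismooth, smoothing and interior-point methods;
- a Levenberg–Marquardt system $(H^TH+\nu I)z_1=b$, written as $z_2-Hz_1=0$, $\nu z_1+H^Tz_2=b$.

Exact trust-region solvers such as [16] use a sequence of systems of the last kind. Line searches and subproblems on the span of known directions are free once the products of $M$ with these directions are known. Note that the matrices in a query need not be diagonal.

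We call a monotone problem *centered* if $F(e)=e$. We call it *normalized* if $\|M\|\le1$, $\|q\|\le1$, and it has a solution of norm at most 1. The *residual* is

$$r(x):=\min\{x,F(x)\}.$$

It is equivalent to $\Phi_\lambda$, because $(1-\lambda/4)\|r(x)\|\le\|\Phi_\lambda(x)\|\le4\|r(x)\|$, cf. [10].

We use three known results.

**Proposition 2.2**

*(a) (Borsuk–Ulam, see [15].) An odd continuous map from a sphere around $0$ in $\mathbb R^{d+1}$, in any norm, to $\mathbb R^d$ has a zero.*

*(b) ([12].) Let $x^0>0$ be feasible for a monotone problem, and let all products $x_i^0F_i(x^0)$ be equal and positive. For $0<\varepsilon\le1/2$, the short-step path-following method finds a feasible point with gap at most $\varepsilon\,(x^0)^TF(x^0)$ after $O(\sqrt n\log(1/\varepsilon))$ Newton systems.*

*(c) ([14].) Let $h:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point $z^*$. The Halpern iterates $z^0:=0$, $z^k:=\frac{k}{k+1}h(z^{k-1})$ satisfy $\|z^k-h(z^k)\|\le2\|z^*\|/(k+1)$.*

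The next lemma combines two standard estimates. It transfers our bound from linear programs to strongly monotone problems.

**Lemma 2.3** *Let $W$ be skew-symmetric with $\|W\|\le1/2$, and let LCP$(W,q)$ be normalized. Let $0\le\mu\le\varepsilon\le1/2$ and $M:=\mu I+W$. Then LCP$(M,q)$ is normalized, and its residual satisfies*

$$\|r(x)\|\le\varepsilon\quad\Longrightarrow\quad\|(Wx+q)^-\|\le4\varepsilon .$$

**Proof.** We always have $\|F(x)^-\|\le\|r(x)\|$, which settles the case $\mu=0$.

Let $\mu>0$. Then LCP$(M,q)$ has a unique solution $x^\mu$, see [5]. Let $x^*$ be a solution of LCP$(W,q)$ with $\|x^*\|\le1$. Any two nonnegative complementary pairs $(x,y)$ and $(x',y')$ satisfy $(x-x')^T(y-y')\le0$. For the two solutions, this reads $\mu(x^\mu-x^*)^Tx^\mu\le0$. Hence $\|x^\mu\|\le1$.

Now apply the same inequality to the pairs $(x-r(x),F(x)-r(x))$ and $(x^\mu,F(x^\mu))$. With $d:=x-x^\mu$, we obtain

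$$\mu\|d\|^2=d^TMd\le r(x)^T(d+Md)\le2\varepsilon\|d\| .$$

Thus $\mu\|x\|\le\mu+2\varepsilon\le3\varepsilon$, and $\|(Wx+q)^-\|\le\|F(x)^-\|+\mu\|x\|\le4\varepsilon$. □

Our last tool shows that five suitable components of a vector can be prescribed freely, in spite of linear constraints, at the price of very small changes in the other components. The weights in its proof are the coherence-reducing weights of [4].

**Lemma 2.4** *Let $L\subseteq\mathbb R^m$ be a subspace of dimension at most $p$, where $p\ge1$ is an integer. Let $\mathcal B$ be an index set with $|\mathcal B|\ge20p$, and put $\alpha:=2p/|\mathcal B|$. Then there are a set $\mathcal S\subseteq\mathcal B$ with $|\mathcal S|=5$ and a linear map $E:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal B}\cap L^\perp$ such that, for all $w\in\mathbb R^{\mathcal S}$,*

$$(Ew)_{\mathcal S}=w,\qquad\|Ew-w\|_\infty\le2\alpha\|w\|_1,\qquad\|Ew-w\|\le2\sqrt\alpha\,\|w\|_1 .$$

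**Proof.** Discard the coordinates outside $\mathcal B$. Let $A$ be a $|\mathcal B|\times p$ matrix whose columns span the projection of $L$. We need $A^TE=0$.

We may assume that all $p\times p$ minors of $A$ are nonzero. Indeed, such matrices are dense, there are finitely many sets $\mathcal S$, and the stated bounds confine $E$ to a compact set. The general case therefore follows by taking limits.

For $\theta\in(0,1]^{\mathcal B}$, put $\Theta:=\operatorname{diag}(\theta)$ and

$$f(\theta):=\log\det(A^T\Theta A)-\alpha\sum_i\log\theta_i .$$

By the Cauchy–Binet formula, the determinant is at least a positive constant times the product of the $p$ largest $\theta_i$. This product is at least $(\prod_i\theta_i)^{\alpha/2}$. Hence $f(\theta)\to\infty$ as $\min_i\theta_i\to0$, and $f$ has a minimizer $\theta$.

Let $\Pi$ be the orthogonal projector onto the range of $\Theta^{1/2}A$. Then $\theta_i\,\partial f/\partial\theta_i=\Pi_{ii}-\alpha$. Optimality gives $\Pi_{ii}\le\alpha$ for all $i$, with equality whenever $\theta_i<1$. Consequently, all entries of $\Pi$ have modulus at most $\alpha$, and all its columns have norm at most $\sqrt\alpha$.

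Since $\Pi$ has trace $p$, at most $|\mathcal B|/2$ indices satisfy $\theta_i<1$. Let $\mathcal S$ consist of five indices with $\theta_i=1$. As $5\alpha\le1/2$, the equation $\tilde w-(\Pi\tilde w)_{\mathcal S}=w$ has a unique solution $\tilde w\in\mathbb R^{\mathcal S}$, and $\|\tilde w\|_1\le2\|w\|_1$. Define

$$Ew:=\Theta^{1/2}(I-\Pi)\tilde w .$$

Then $A^TEw=0$ and $(Ew)_{\mathcal S}=w$. Outside $\mathcal S$, the vector $Ew$ equals $-\Theta^{1/2}\Pi\tilde w$, which gives both estimates. □

## 3 A Resisting Oracle

Throughout this section, we fix integers

$$N\ge10,\qquad m\ge10^4N^2,\qquad 2\le K\le N^2 .$$

### 3.1 Algorithm

We first construct vectors $u^k,y^k\in\mathbb R^m$. They will later be values of a block of $F$. The method will see only the affine hull of $u^1,\dots,u^k$, which stays away from the nonnegative orthant. One hidden direction leads from $u^k$ to a point $y^k\ge0$.

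When a query arrives, we bend the hidden direction so that it ends at a point $u^{k+1}$ with a negative component of order $N$. We then attach a new hidden direction. By Lemma 2.4, such a component can be reconciled with $O(N)$ earlier queries through changes of order $N^2/m$ elsewhere. This is the source of the square root. After $N$ rounds, we pass to a smaller scale.

The data received in Steps (S.1) and (S.3) are arbitrary and may depend on everything computed before.

**Algorithm 3.1** *(Construction of the Vectors $u^k$ and $y^k$)*

*(S.0) (Initialization)*
Set $y^0:=e$, $V_0:=\operatorname{span}\{e\}$, $\beta:=1$, $\mathcal R:=\{1,\dots,m\}$, $X:=I$ and $k:=1$.

*(S.1) (Choice of Five Indices)*
Receive a subspace $U_k\subseteq\mathbb R^m$ of dimension at most 6 and matrices $G_1,\dots,G_4\in\mathbb R^{m\times m}$. Put

$$\delta:=(y^{k-1}/\beta-e)_{\mathcal R},\qquad\mathcal B:=\{i\in\mathcal R\mid|\delta_i|\le1/4\}.$$

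Let $\mathcal S$ and $E$ be given by Lemma 2.4 for $p=3N$ and $L=X^T(V_{k-1}+U_k)+\operatorname{span}\{\delta\}$.

*(S.2) (New Points)*
For $v\in\mathbb R^{\mathcal S}$, define

$$a(v):=\beta XEv,\qquad g(v):=\beta XE\big(|v|-y^{k-1}_{\mathcal S}/\beta\big).$$

Choose $v$ and an index $i_k\in\mathcal S$ such that

$$\|v\|_\infty=-v_{i_k}=2N,\qquad g(v)^TG_l\,a(v)=0\quad(l=1,\dots,4).$$

Set $a^k:=a(v)$, $g^k:=g(v)$, $u^k:=y^{k-1}+a^k$, $y^k:=u^k+g^k$, and $\mathcal R\leftarrow\mathcal R\setminus\mathcal S$.

*(S.3) (New Constraints)*
Receive two vectors orthogonal to $g^k$, and let $V_k$ be the span of these vectors and $V_{k-1}$. If $k=K$, stop. If $N$ does not divide $k$, go to (S.5).

*(S.4) (Change of Scale)*

(a) Let the rows of $D$ form a basis of the projection of $X^TV_k$ onto $\mathbb R^{\mathcal R}$. Choose a set $\mathcal H\subseteq\mathcal R$ of columns such that $D_{\mathcal H}$ is square and $|\det D_{\mathcal H}|$ is maximal. If $D$ has no rows, take $\mathcal H:=\emptyset$.

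(b) Put $\hat y:=\frac\beta2e_{\mathcal H}+m^{-3}\beta\,e_{\mathcal R\setminus\mathcal H}$. Choose $y'\in\mathbb R^{\mathcal R}$, $y'\ge0$, with at most $|\mathcal H|+1$ nonzero components, such that $\Delta:=\hat y+y'-y^k_{\mathcal R}$ satisfies $D\Delta=0$ and $e^T\Delta=0$.

(c) Set $y^k\leftarrow y^k+X\Delta$. Remove $\mathcal H$ and the support of $y'$ from $\mathcal R$.

(d) With the new set $\mathcal R$, define $Yw:=w_{\mathcal R}-D_{\mathcal H}^{-1}Dw_{\mathcal R}$, where the last term is placed in the components $\mathcal H$. Set $X\leftarrow XY$ and $\beta\leftarrow m^{-3}\beta$.

*(S.5) (Next Round)*
Increase $k$ by one and return to (S.1).

The rounds $(j-1)N+1,\dots,jN$ form *phase* $j$. There are at most $N$ phases. We write $\beta_j=m^{-3(j-1)}$, $X_j$ and $\mathcal R_j$ for the values at the start of phase $j$, and $\mathcal H_j$, $Y_j$ for the objects chosen at its end. Once round $k$ is complete, $y^k$ always denotes its final value.

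The matrix $X_j$ takes care of all constraints from earlier phases by adjusting the components in $\mathcal H_1,\dots,\mathcal H_{j-1}$. The following lemma makes this precise.

**Lemma 3.2** *Suppose that Algorithm 3.1 has reached phase $j$.*

*(a) For $w\in\mathbb R^{\mathcal R_j}$, the vector $X_jw-w$ vanishes outside $\mathcal H_1\cup\dots\cup\mathcal H_{j-1}$, and*

$$\|X_jw\|_1\le m^{j-1}\|w\|_1,\qquad\|(X_jw)_{\mathcal H_l}\|_1\le m^{j-l}\|w\|_1\quad(l<j).$$

*(b) Throughout phase $j$, the image of the current space $V_k$ under $X_j^T$ has dimension at most $2N+1$.*

**Proof.** By Cramer's rule and the choice of $\mathcal H$, the entries of $D_{\mathcal H}^{-1}D$ have modulus at most 1. Thus $Y_l$ maps $\mathbb R^{\mathcal R_{l+1}}$ into $\mathbb R^{\mathcal R_l}$, changes only the components in $\mathcal H_l$, and increases the 1-norm by a factor of at most $m$. Part (a) follows from $X_j=X_lY_l\cdots Y_{j-1}$ and $X_1=I$.

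We have $DY_l=0$, and the range of $Y_l$ is supported in the set $\mathcal R$ used to define $D$. Hence $X_{l+1}^TV_{lN}=\{0\}$. The dimension in (b) is therefore at most 1 at the start of each phase, and it grows by at most 2 in each round. □

**Proposition 3.3** *Algorithm 3.1 is well-defined. In every round,*

$$\|Ew-w\|_\infty\le\tfrac1{20},\qquad\|Ew-w\|^2\le2N\qquad\text{for all }w\in\mathbb R^{\mathcal S}\text{ with }\|w\|_1\le20N.\tag{4}$$

*Moreover, $0\le u^k_i\le2\beta$ for every index $i$ that remains in $\mathcal R$ after Step (S.2) of round $k$.*

**Proof.** We show by induction that, after $t$ executions of (S.2) within a phase, the vector $\delta=(y/\beta-e)_{\mathcal R}$ formed with the current $y$ and $\mathcal R$ satisfies

$$\|\delta\|_\infty\le1/2,\qquad\|\delta\|^2\le12Nt .\tag{5}$$

At the start of the first phase, $\delta=0$.

Consider a round that starts with (5). By Lemma 3.2 (b), each phase removes at most $5N+(2N+1)+(2N+2)\le10N$ indices from $\mathcal R$. By (5), at most $192N^2$ indices satisfy $|\delta_i|>1/4$. Hence

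$$|\mathcal B|\ge m-202N^2\ge m/2 .$$

We also have $\dim L\le2N+8\le3N$. So Lemma 2.4 applies, with $\alpha\le12N/m\le1/(800N)$. This gives (4).

The map $a(\cdot)$ is odd and $g(\cdot)$ is even. Therefore

$$v\mapsto\big(g(v)^TG_l\,a(v)\big)_{l=1}^4$$

is an odd continuous map from the sphere $\|v\|_\infty=2N$ in the five-dimensional space $\mathbb R^{\mathcal S}$ to $\mathbb R^4$. It has a zero by Proposition 2.2 (a). After a change of sign, if necessary, some component of this zero equals $-2N$. Thus (S.2) can be carried out.

The vectors $v$ and $|v|-y^{k-1}_{\mathcal S}/\beta$ have components of modulus at most $2N$. Their sum $w$ therefore satisfies $\|w\|_1\le20N$. By Lemma 3.2 (a), on the set $\mathcal R\setminus\mathcal S$ we have

$$u^k/\beta-e=\delta+Ev-v,\qquad y^k/\beta-e=\delta+Ew-w .$$

Only components in $\mathcal B$ change, and by (4) they change by at most $1/20$. This proves the assertion on $u^k$ and preserves the first part of (5). Since $\delta^TEw=0$ and $\mathcal S\subseteq\mathcal B$,

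$$\|\delta+Ew-w\|^2=\|\delta\|^2-2\delta^Tw+\|Ew-w\|^2\le\|\delta\|^2+10N+2N .$$

So the second part of (5) is preserved as well.

In Step (S.4), (5) gives $y^k_{\mathcal R}-\hat y\ge0$. This vector satisfies the $|\mathcal H|+1$ linear equations imposed on $y'$. By Carathéodory's theorem, these equations have a nonnegative solution with at most $|\mathcal H|+1$ nonzero components. After the step, $y^k$ equals the new value of $\beta$ on the new set $\mathcal R$. Hence the next phase starts with $\delta=0$. □

### 3.2 Properties of the Generated Vectors

We first show that the points $y^k$ are nonnegative and that all generated vectors have moderate size.

**Lemma 3.4** *The following statements hold for $k=1,\dots,K$.*

*(a) $a^k\perp V_{k-1}$, $g^k\perp U_k$, and $y^k-u^k\perp V_k$.*

*(b) $y^k\ge0$.*

*(c) $e^Tu^k=e^Ty^k=m$, and $\|u^k\|,\|y^k\|\le2m$.*

*(d) If $K\le N$, then the matrices with columns $a^1,\dots,a^k$ and $g^1,\dots,g^k$ have norm at most $6N$.*

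**Proof.** (a) The range of $E$ is orthogonal to $X^T(V_{k-1}+U_k)$. Hence $a^k$ and $g^k$ are orthogonal to $V_{k-1}+U_k$. The rule in (S.3) then gives $g^k\perp V_k$. If (S.4) is executed, $D\Delta=0$ implies $X\Delta\perp V_k$.

(b) The components in $\mathcal R$ are positive by (5). An index $i\in\mathcal S$ receives the value $\beta(v_i+|v_i|)\ge0$. An index removed in (S.4) receives the value $\hat y_i+y_i'\ge0$. By Lemma 3.2 (a), a removed component never changes again unless it belongs to one of the sets $\mathcal H_l$.

A component in $\mathcal H_l$ starts with a value of at least $\beta_l/2$. Each change of $y$ in a later phase $j$ has the form $X_jz$ with $z\in\mathbb R^{\mathcal R_j}$. In Step (S.2), (4) gives

$$\|z\|_1\le\beta_j(20N+m/20)\le\beta_jm/10 .$$

In Step (S.4), we have $\|z\|_1=\|\Delta\|_1\le2e^T(y^k_{\mathcal R}-\hat y)\le3\beta_jm$. These norms add up to at most $\beta_jm^2/4$ in phase $j$. By Lemma 3.2 (a), the total change of our component is at most

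$$\sum_{j>l}m^{j-l}\,\beta_j\,\frac{m^2}4=\frac{\beta_l}4\sum_{t\ge0}m^{-2t}\le\frac{\beta_l}2 .$$

(c) The equalities follow from (a) and $e\in V_0$. Together with (b), they give $\|y^k\|_1=m$. In phase $j$, we also have $\|a^k\|_1\le m^{j-1}\beta_jm/10\le m$.

(d) Here $X=I$ and $\beta=1$. Split each column into its part on the corresponding set $\mathcal S$ and a remainder. The first parts have disjoint supports and norms at most $2\sqrt5N$. By (4), the remainders form a matrix of Frobenius norm at most $\sqrt2N$. Finally, $2\sqrt5+\sqrt2\le6$. □

The next result shows that the affine hull of the points $u^k$ stays away from the nonnegative orthant.

**Proposition 3.5** *Let $J:=\lceil K/N\rceil$ be the number of phases, and put*

$$\gamma:=8^Jm^{3(J-1)}/N .$$

*The indices $i_1,\dots,i_K$ are distinct, and every linear combination $z=\sum_{k=1}^Kc_ku^k$ satisfies*

$$\sum_{k=1}^Kc_k\le\gamma\sum_{k=1}^Kz_{i_k}^- .$$

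**Proof.** Write $\beta(k)$ for the scale used in Step (S.2) of round $k$. The index $i_k$ stays in $\mathcal R$ until round $k$ and is removed in that round. So these indices are distinct. We have $y^k_{i_k}=0$, and no later vector $a^s$, $g^s$ or $X\Delta$ has a nonzero entry at $i_k$. Together with Proposition 3.3 and $v_{i_k}=-2N$, this yields

$$0\le u^s_{i_k}\le2\beta(s)\quad(s<k),\qquad u^k_{i_k}\le-N\beta(k),\qquad u^s_{i_k}=0\quad(s>k).$$

Put $\Sigma_k:=\sum_{s\le k}\beta(s)\max\{0,c_s\}$. If $c_k>0$, then

$$-z_{i_k}^-\le z_{i_k}\le2\Sigma_{k-1}-N\beta(k)c_k .$$

Whatever the sign of $c_k$, it follows that

$$\Sigma_k\le(1+2/N)\,\Sigma_{k-1}+z_{i_k}^-/N .$$

Since $(1+2/N)^K\le\exp(2J)\le8^J$, we obtain $\Sigma_K\le(8^J/N)\sum_kz^-_{i_k}$. The assertion follows from $\beta_J\sum_kc_k\le\Sigma_K$. □

### 3.3 Answering the Queries

Let $n\ge m+6N^2$. We identify $\mathbb R^m$ with the subspace of $\mathbb R^n$ formed by the last $m$ coordinates, and we write $\pi$ for the projection onto it. Put

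$$Z:=\{(p,-p,0)\in\mathbb R^n\mid p\in\mathbb R^{3N^2}\}.$$

This space is orthogonal to $\mathbb R^m$ and to $e$. For $\rho\in Z$, we have $|\rho|\perp Z$. Hence $\rho+|\rho|$ is a nonnegative vector of norm $\sqrt2\|\rho\|$ that has the same inner products with $Z$ as $\rho$.

We run the first round of Algorithm 3.1 once and for all, with zero data. This fixes $u^1$ and $y^1$. We also fix a unit vector $\rho^0\in Z$, and then a matrix $M_0$, a vector $q$ and a number $\omega>0$.

A *matrix of stage $k$* is a matrix $M_k=M_0+\omega W_k$, where

$$W_k:=\sum_{s=1}^{k-1}(u^{s+1}-u^s)\wedge\rho^s+(y^k-u^k)\wedge\rho^k .$$

Here the vectors $u^s$ and $y^k$ come from some run of Algorithm 3.1 with the fixed first round, and $\rho^0,\dots,\rho^k\in Z$ are orthonormal. The matrix $W_k$ has the form (1), and

$$\pi W_kx=\sum_{s=1}^{k-1}(x^T\rho^s)(u^{s+1}-u^s)+(x^T\rho^k)(y^k-u^k).\tag{6}$$

The last term in (6) is the hidden direction. We now show that a method with few queries cannot use it.

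**Theorem 3.6** *Consider a class of problems that contains LCP$(M_k,q)$ for every matrix $M_k$ of stage $k\le K$. Suppose that a Newton-type method for this class always uses at most $K-2$ queries. Then there is a matrix of stage $K$ for which the returned point $x$ satisfies $x^T\rho^K=0$.*

**Proof.** By adding trivial queries, we may assume that the method uses exactly $K-2$ queries. We append the product $Mx$ as query number $K-1$.

We construct matrices $M_k$ of stage $k$ and subspaces $\mathcal V_k\subseteq\mathbb R^n$ with the following properties:

(i) $\mathcal V_k$ is spanned by $e$ and the vectors $Q_1z$, $Q_2z$ belonging to the first $k-1$ queries and answers of the method on LCP$(M_k,q)$.

(ii) $V_k=\pi\mathcal V_k$ and $\rho^k\perp\mathcal V_k$.

For $k=1$, any unit vector $\rho^1\in Z$ orthogonal to $\rho^0$ will do.

Let $k<K$, and let $\mathcal L(M)z=b$ be the $k$th query of the method on LCP$(M_k,q)$. This problem belongs to the class, so $\mathcal L(M_k)$ is nonsingular. For $i,j\in\{1,2\}$, put

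$$G_{ij}:=Q_i\,\mathcal L(M_k)^{-1}P_j .$$

We start round $k+1$ with the four matrices $\pi G_{ij}\pi$ and with the space $U_{k+1}$ spanned by the six vectors

$$\pi Q_i\,\mathcal L(M_k)^{-1}b,\qquad\pi G_{ij}\rho^k .$$

Step (S.2) returns $a:=a^{k+1}$ and $g:=g^{k+1}$. Define

$$M':=M_k+\omega\,a\wedge\rho^k .$$

The homogeneous system $\mathcal L(M')z=\zeta b$ has more unknowns than equations. Let $(z,\zeta)\ne0$ be a solution. Since $a\wedge\rho^k$ and its transpose map into the span of $a$ and $\rho^k$,

$$\mathcal L(M_k)z\in\operatorname{span}\{b,\ P_1\rho^k,\ P_2\rho^k,\ P_1a,\ P_2a\}.$$

Consequently,

$$Q_iz\in\operatorname{span}\{Q_i\,\mathcal L(M_k)^{-1}b,\ G_{i1}\rho^k,\ G_{i2}\rho^k,\ G_{i1}a,\ G_{i2}a\}.$$

The vector $g$ is orthogonal to the first three generators because $g\perp U_{k+1}$. It is orthogonal to the last two by the choice of $v$ in (S.2). Hence $g\perp Q_1z,Q_2z$, and we may supply $\pi Q_1z$ and $\pi Q_2z$ in Step (S.3).

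Complete the round and put $\mathcal V_{k+1}:=\mathcal V_k+\operatorname{span}\{Q_1z,Q_2z\}$. Choose a unit vector $\rho^{k+1}\in Z$ orthogonal to $\mathcal V_{k+1}$ and to $\rho^0,\dots,\rho^k$. This is possible because there are at most $3k+2<3N^2$ conditions. Then

$$M_{k+1}:=M'+\omega\,(y^{k+1}-u^{k+1})\wedge\rho^{k+1}$$

is a matrix of stage $k+1$, and (ii) holds.

It remains to verify (i). By Lemma 3.4 (a) and (ii), the skew-symmetric matrix $M'-M_k$ vanishes on $\mathcal V_k$, and the skew-symmetric matrix $M_{k+1}-M'$ vanishes on $\mathcal V_{k+1}$. Therefore the first $k-1$ answers remain valid for $M_{k+1}$, and

$$\mathcal L(M_{k+1})z=\mathcal L(M')z=\zeta b .$$

The method is deterministic, so it submits the same first $k$ queries on LCP$(M_{k+1},q)$. In particular, $\mathcal L(M_{k+1})$ is nonsingular. Thus $\zeta\ne0$, and the $k$th answer is $z/\zeta$. This proves (i).

Finally, the last query has $Q_1z=x$. Hence $x\in\mathcal V_K$, and $x^T\rho^K=0$ by (ii). □

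## 4 Complexity Bounds

We now choose $M_0$, $q$ and $\omega$ in two different ways. In both subsections we use

$$N_n:=\Big\lfloor\frac{\sqrt n}{101}\Big\rfloor,\qquad J_{n,\varepsilon}:=\min\Big\{N_n,\Big\lfloor\frac{\log(1/\varepsilon)}{4\log n}\Big\rfloor\Big\}.$$

If $\varepsilon>n^{-4}$, then $\log(n/\varepsilon)/\log n<5$, and one phase will suffice. If $\varepsilon\le n^{-4}$ and $n$ is large, then $J:=J_{n,\varepsilon}\ge1$ satisfies

$$\varepsilon\le n^{-4J},\qquad JN_n-2\ge c\min\Big\{\sqrt n\,\frac{\log(n/\varepsilon)}{\log n},\ n\Big\}.\tag{7}$$

### 4.1 Reduction of the Gap

For a centered problem, the starting point $e$ has gap $n$. The following theorem proves (2).

**Theorem 4.1** *Let $n\ge n_0$ and $0<\varepsilon\le1/5$. Consider the task of finding a feasible point with gap at most $\varepsilon n$.*

*(a) Every Newton-type method that accomplishes this task for all centered problems with a matrix of the form (1) uses at least*

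$$c\min\Big\{\sqrt n\,\frac{\log(n/\varepsilon)}{\log n},\ n\Big\}$$

*queries on one of them.*

*(b) For all centered monotone problems, $C\min\{\sqrt n\log(1/\varepsilon),\,n\}$ queries suffice.*

**Proof.** Part (b) follows from Proposition 2.2 (b) and the fact that $n$ products reveal $M$.

For part (a), take $N:=N_n$ and $m:=n-6N^2$. Then $m\ge10^4N^2$ and $m\ge0.99n$. Put $K:=\lfloor N/16\rfloor$ if $\varepsilon>n^{-4}$, and $K:=J_{n,\varepsilon}N$ otherwise. It suffices to show that $K-2$ queries are not enough.

Let $\Gamma:=K\gamma$, with $\gamma$ from Proposition 3.5. In the first case, $\Gamma\le1/2$. In the second case, $\Gamma=J8^Jm^{3J-3}\le n^{4J-2}$. Using (7) in the second case, we obtain $m/(2+4\Gamma)>\varepsilon n$ in both. Choose $\omega$ so large that

$$\frac m{2+4\Gamma}-\frac n\omega>\varepsilon n,\tag{8}$$

and put

$$M_0:=\omega\,(u^1-2\pi e)\wedge\rho^0,\qquad q:=e-M_0e .$$

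By Lemma 3.4 (c) and $Z\perp e$, we have $W_ke=0$. So every matrix of stage $k$ has the form (1) and defines a centered problem.

Suppose that a method accomplishes the task with at most $K-2$ queries. Let $M=M_K$ and the feasible point $x$ be given by Theorem 3.6, and put $\tau:=\omega\,x^T\rho^0$. We have $F(x)=e+M(x-e)$. Hence (6) and $x^T\rho^K=0$ give

$$\pi F(x)=(1-2\tau)\,\pi e+z,\qquad z=\sum_{k=1}^Kc_ku^k,\qquad\sum_{k=1}^Kc_k=\tau .$$

Feasibility implies $z_i^-\le\max\{0,1-2\tau\}$ for all $i$. Proposition 3.5 now yields $\tau\le\Gamma\max\{0,1-2\tau\}$, and therefore

$$1-2\tau\ge\frac1{1+2\Gamma}.\tag{9}$$

By Lemma 3.4 (c), we also have $e^T\pi F(x)=m(1-\tau)$.

We compare $x$ with the point

$$x':=\pi x+\frac{\rho+|\rho|}{2\omega},\qquad\rho:=\rho^0+\dots+\rho^K .$$

It is nonnegative, and (6) gives $\pi F(x')=y^K/2\ge0$. The first $n-m$ components of $F$ depend only on $\pi x$, so they agree at $x$ and $x'$. Thus $x'$ is feasible, and its gap is nonnegative. Moreover,

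$$e^Tx'\le e^Tx+n/\omega,\qquad e^T\pi F(x')=m/2 .$$

Since $M$ is skew-symmetric, every vector $w$ satisfies $(w-e)^T(F(w)-e)=0$. Equivalently, $w^TF(w)=e^Tw+e^TF(w)-n$. It follows that

$$x^TF(x)\ \ge\ x^TF(x)-(x')^TF(x')\ \ge\ \frac m2(1-2\tau)-\frac n\omega .$$

By (8) and (9), the right-hand side exceeds $\varepsilon n$. This is a contradiction. □

### 4.2 Reduction of the Residual

Methods based on NCP-functions do not keep their iterates feasible, and they measure progress by the residual. The following theorem covers this setting and proves (3).

**Theorem 4.2** *Let $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. Consider the task of finding a point $x\in\mathbb R^n$ with $\|r(x)\|\le\varepsilon$.*

*(a) Fix $\mu\in[0,\varepsilon]$. Every Newton-type method that accomplishes this task for all normalized problems in which $M-\mu I$ has the form (1) uses at least*

$$c\min\Big\{\frac1\varepsilon,\ \sqrt n\,\frac{\log(n/\varepsilon)}{\log n},\ n\Big\}$$

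*queries on one of them.*

*(b) For all normalized monotone problems, $C\min\{1/\varepsilon,\ \sqrt n\log(n/\varepsilon),\ n\}$ queries suffice.*

**Proof.** (a) We take $m:=10^4N^2$ and choose the other parameters as follows:

- If $\varepsilon>n^{-4}$, put $N:=\min\{N_n,\lfloor1/(1100\varepsilon)\rfloor\}$, $K:=N$ and $\Lambda:=12N$.
- If $\varepsilon\le n^{-4}$, put $N:=N_n$, $K:=J_{n,\varepsilon}N$ and $\Lambda:=4mN$.

For suitable $n_0$ and $\varepsilon_0$, we have $N\ge10$. Again it suffices to show that $K-2$ queries are not enough.

The norm of $W_k$ equals that of the matrix with columns $u^2-u^1,\dots,u^k-u^{k-1}$ and $y^k-u^k$. In the first case, these columns are $g^s+a^{s+1}$ for $s<k$, and $g^k$. Thus Lemma 3.4 (d) gives $\|W_k\|\le\Lambda$. In the second case, the same bound follows from Lemma 3.4 (c) and $K\le N^2$. Put

$$M_0:=\mu I,\qquad\omega:=\frac1{2\Lambda},\qquad\sigma:=\frac\omega{\sqrt{2K}},\qquad q:=\sigma u^1 .$$

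We have $\|u^1\|\le\sqrt m+6N=106N$ in the first case and $\|u^1\|\le2m$ in the second. In both cases, $\|q\|\le1$.

For a matrix of stage $k$, let $\rho:=\rho^1+\dots+\rho^k$ and $x^*:=(\rho+|\rho|)/\sqrt{2K}$. Then

$$x^*\ge0,\qquad\pi x^*=0,\qquad\|x^*\|\le1,\qquad\omega W_kx^*+q=\sigma y^k\ge0 .$$

Hence $x^*$ solves LCP$(\omega W_k,q)$. By Lemma 2.3, LCP$(M_k,q)$ is normalized, and so Theorem 3.6 applies.

Suppose that a method accomplishes the task with at most $K-2$ queries, and let $M_K$ and $x$ be given by Theorem 3.6. By (6), we have $\pi(\omega W_Kx+q)=\sigma z$, where $z=\sum_kc_ku^k$ and $\sum_kc_k=1$. Lemma 2.3, Proposition 3.5 and the Cauchy–Schwarz inequality give

$$4\varepsilon\ \ge\ \sigma\|z^-\|\ \ge\ \frac{\sigma}{\gamma\sqrt K}\ =\ \frac1{2\sqrt2\,\Lambda K\gamma}.$$

In the first case, the right-hand side is at least $1/(272N)>4\varepsilon$. In the second case, its denominator is at most $12mN^2\,8^Jm^{3J-3}\le m^{4J-1}$. By (7), the right-hand side is then larger than $4n^{-4J}\ge4\varepsilon$. Both cases are contradictory.

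(b) As before, $n$ products reveal $M$. For the bound $C/\varepsilon$, put

$$x(z):=(I+M)^{-1}(2|z|-q),\qquad h(z):=x(z)-|z| .$$

One evaluation costs one query. The map $h$ is nonexpansive, because $\|2(I+M)^{-1}-I\|\le1$ for positive semidefinite $M$. If $x^*$ is a solution with $\|x^*\|\le1$, then $(x^*-F(x^*))/2$ is a fixed point of $h$ with norm at most $3/2$. Moreover, $x(z)=|z|+h(z)$ and $F(x(z))=|z|-h(z)$. Therefore

$$\|r(x(z))\|=\big\||z|-|h(z)|\big\|\le\|z-h(z)\| ,$$

and Proposition 2.2 (c) gives the claim.

For the remaining bound, we use an artificial variable in the standard way. Compute $a:=4e-Me-q/2$ and consider the monotone problem with data

$$\begin{pmatrix}M&a\\-a^T&0\end{pmatrix},\qquad\begin{pmatrix}q\\8+2a^Te\end{pmatrix}.$$

Its Newton systems are queries for $M$. Its function value at $2e$ is $8e$, so Proposition 2.2 (b) applies. With $O(\sqrt n\log(n/\varepsilon))$ queries, we obtain a feasible point $(x,x_0)$ with gap at most $\eta:=\varepsilon^2/(12n)$.

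Since $a^Te\ge5n/2$ and $\|a\|\le5n+1$, the point $(x^*,0)$ solves the artificial problem, and its last function component is at least 1. Monotonicity therefore gives $x_0\le\eta$. Consequently,

$$\|r(x)\|\le\|\min\{x,F(x)+x_0a\}\|+x_0\|a\|\le\sqrt\eta+6n\eta\le\varepsilon .\qquad\square$$

Let us return to the method of Kanzow and Zupke [11]. Take $\mu=\varepsilon$ and $n\ge\max\{n_0,\varepsilon^{-2}\}$ in Theorem 4.2. The problems are then strongly monotone, so all Newton matrices of that method are nonsingular, and each iteration uses a bounded number of queries. In the worst case, it therefore needs $\Omega(1/\varepsilon)$ iterations to reach $\|r(x)\|\le\varepsilon$.

The same holds for all deterministic rules for the radius, the parameter $\lambda$ and the acceptance of steps that are based on the computed quantities. It remains true if the subspace retains every earlier direction. In this regime, no Newton-type method improves by more than a constant factor on the Halpern iteration from part (b), which only solves systems with the single matrix $I+M$.

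## 5 Final Remarks

We have shown that the factor $\sqrt n$ in the interior-point bound is not a consequence of following the central path. Every deterministic method that treats its linear solver as a black box pays this factor on some linear program. Changing the NCP-function, the barrier, the trust region or the subspace cannot remove it. Likewise, Theorem 4.1 shows that an exact solution requires $\Omega(n)$ systems in the worst case, which is the order of the cost of reading the whole matrix.

The results count linear solves on real data. They are not lower bounds on running time, and they do not cover methods that use the entries of $M$, or a factorization, in other ways. For example, the weighted path of Lee and Sidford [13] needs leverage scores, which are obtained from many right-hand sides or from random ones.

Two questions remain open. The first concerns randomized methods: our construction chooses the matrix after seeing the queries, so it gives no bound for them. The second is whether the factor $\log n$ between the two sides of (2) and (3) can be removed. In our proof, it comes from the polynomial change of scale in Step (S.4).
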